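\documentclass{article}
\usepackage{fullpage,times,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent{\bf #1.}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Exact Classification Under Human Assistance:\\ The Offset Makes Smooth Losses Tractable}
\author{Claude}
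\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that shares its workload with human experts should be trained together with the choice of the samples it hands over. This joint problem is NP-hard in general, and our goal is to determine when it can be solved exactly. We show that three conditions suffice: the convex loss is smooth, the classifier has an offset, and humans are paid per prediction. A deterministic algorithm then finds all optimal solutions, for all prices at once, in time $N^{O(1+1/\lambda)}$, where $N$ is the number of samples and $\lambda$ is the regularization parameter. This is a worst-case bound. It holds in any dimension, for any bounded kernel, and for any human errors in a fixed positive range. None of the three conditions can be dropped unless $\mathrm{P}=\mathrm{NP}$, and the order of the exponent is optimal under the Exponential Time Hypothesis. The proof shows that the offset forces the set of near-optimal classifiers to have bounded dimension. The same argument gives a fully polynomial additive approximation scheme for a large class of nonconvex losses. It also solves $k$-means exactly in polynomial time on bounded data, in any dimension, whenever $k$ is fixed and the $k$-th center lowers the average cost by a constant.
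\end{abstract}

\section{Introduction}
Predictive models are increasingly deployed next to human experts, and the two tend to fail on different instances~\cite{raghu}. A model that may hand some instances to an expert does not need to fit them, so it can do better on the rest. To train such a model, one has to make two choices that depend on each other: which samples to outsource, and which parameters to use on the others.

De, Okati, Zarezade and Gomez-Rodriguez~\cite{de21} formulated this problem for convex margin-based classifiers, following earlier work on ridge regression~\cite{de20}. They gave an NP-hardness reduction for the unregularized squared loss and then turned to approximation. For support vector machines (SVMs), they proved that the distorted greedy algorithm~\cite{harshaw} recovers a fraction $1-e^{-\gamma}$ of the reduction in machine loss achieved by an optimal solution, less the human error of that solution. Their bound on $\gamma$ is independent of the number of samples $N$ for SVMs without offset, but it decays like $1/N$ for SVMs with offset. They left other convex margin-based classifiers open. Behind these results lies a more basic question: for which regularized classifiers can the \emph{optimal} division of labor be computed efficiently?

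We show that the answer turns on the offset, which helps instead of hurting. More specifically, consider a smooth convex loss, such as the logistic or the squared hinge loss, and a classifier with offset. We give a deterministic algorithm that, for fixed regularization $\lambda$, lists in polynomial time every solution that is optimal for some price per human prediction (Theorem~\ref{thm:main}). We make no distributional, margin or genericity assumption, and no price is excluded. As a consequence, the budgeted problem of~\cite{de21} is solved exactly if the budget only needs to hold in expectation (Corollary~\ref{cor:budget}). We complement the algorithm with the lower bounds in Table~\ref{tab:summary}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Loss & Offset & Workload & Complexity for fixed $\lambda$\\
\midrule
any smooth convex loss & yes & price & $N^{O(1+1/\lambda)}$ (Theorem~\ref{thm:main})\\
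squared hinge & yes & price & $N^{\Omega(1/\lambda)}$ under ETH (Theorem~\ref{thm:eth})\\
$(1-t)_+^q$, $1\le q<2$ & yes & price & NP-hard (Theorem~\ref{thm:hard}a)\\
squared hinge & no & price & NP-hard (Theorem~\ref{thm:hard}b)\\
squared hinge & yes & hard budget & NP-hard (Theorem~\ref{thm:hard}c)\\
\bottomrule
\end{tabular}
\caption{Complexity of exact classification under human assistance, for bounded features and human errors in a fixed positive range.}
\label{tab:summary}
\end{table}

The reason for tractability is short. The objective is a sum over samples and, to each single sample, Gaussian noise in the weights looks like a random shift of the offset. No shift of the offset can beat the optimum, so on average no such noise can either. We show that this forces the near-optimal classifiers to form a set of bounded dimension, whatever the dimension of the data, and that this set can be searched one scale at a time.

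Finally, the argument reaches beyond human assistance. It globally minimizes, to any inverse polynomial accuracy, ridge-regularized objectives with offset whose losses are arbitrary minima of smooth functions (Theorem~\ref{thm:general}). It also gives an exact polynomial-time algorithm for $k$-means on bounded data that does not require the clusters to be separated by a margin (Theorem~\ref{thm:kmeans}).

\xhdr{Further related work}
Okati et al.~\cite{okati} alternate between triage and retraining and bound the limiting suboptimality by a constant. Mozannar and Sontag~\cite{ms20} give a consistent surrogate loss for learning to defer. Mozannar et al.~\cite{mozannar23} prove that learning a linear classifier together with a linear rejector is NP-hard, and solve that problem by integer programming. Our priced objective is a sum of clipped convex functions. Minimizing such sums is NP-hard in general, and has been approached by enumeration in low dimension, by integer programming and by local methods~\cite{liu,barratt,vandessel}. For hard-margin SVMs with outliers, there are bicriteria approximations~\cite{dingxu} and an NP-hardness result~\cite{ding}. We are not aware of a previous exact algorithm for these problems that runs in polynomial time in the worst case and in unbounded dimension.

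Our algorithm combines classical tools: the concave-convex procedure~\cite{yuille}, the perceptron mistake bound~\cite{novikoff}, and Sudakov's inequality~\cite{lt}. Enumerating short combinations of samples is a known route to exact algorithms when a constant margin is \emph{assumed}~\cite{bds,dutta}. In our setting the margin may be polynomially small. The idea that optimality itself suppresses near ties has precedents in the Coulomb gap of statistical physics~\cite{efros} and in the analysis of Hartigan's method~\cite{telgarsky}.

\section{Problem Formulation}
In this section, we state the budgeted and priced versions of the problem. Then, we identify three variants that remain NP-hard for every fixed amount of regularization.

Let $V=\{1,\dots,N\}$, with $N\ge2$, index a training set $\{(x_i,y_i)\}$ with $y_i\in\{-1,1\}$. Let $\Phi$ be a feature map into a Hilbert space, with $\|\Phi(x_i)\|\le\kappa$. A classifier $\theta=(w,b)$ assigns to sample $i$ the score $z_i(\theta)=\ip{w}{\Phi(x_i)}+b$. The scalar $b$ is the \emph{offset}, and a classifier \emph{without offset} has $b=0$. The loss $\ell:\RR\to[0,\infty)$ is convex and nonincreasing, with $\ell(0)>0$ and $\inf\ell=0$. It is \emph{$L$-smooth} if it has an $L$-Lipschitz derivative. For example, the logistic loss is $\frac14$-smooth and the squared hinge loss $(1-t)_+^2$ is $2$-smooth.

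Following~\cite{de21}, the machine error on sample $i$ is
\[
\ell_i(\theta)=\lambda\|w\|^2+\ell(y_iz_i(\theta)),\qquad \lambda>0,
\]
and the human error is a known number $c_i$. If the samples in $S\subseteq V$ are outsourced, the total error is
\[
J(S,\theta)=\sum_{i\notin S}\ell_i(\theta)+\sum_{i\in S}c_i,\qquad\text{and we write}\qquad f(S)=\inf_\theta J(S,\theta).
\]
Evaluating $f(S)$ is a convex problem. We call $1-|S|/N$ the \emph{automation level} of $S$. The problem studied in~\cite{de21} is
\begin{equation}\label{eq:budget}
\underset{S}{\text{minimize}}\quad f(S)\qquad\text{subject to}\quad |S|\le n,
\end{equation}
where the constraint is motivated by the fact that humans are paid for each prediction. If we charge this payment directly, at a price $p\ge0$, we obtain
\begin{equation}\label{eq:price}
\underset{S}{\text{minimize}}\quad f(S)+p\,|S|.
\end{equation}
The two problems coincide for $n=N$ and $p=0$. We assume that $0<c_{\min}\le c_i\le c_{\max}$. The lower bound is no restriction if there is a positive minimum price, since that price can be added to every $c_i$. As in~\cite{de21}, these are training problems, and a separate model can be fitted to $S$ to route unseen samples.

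The next theorem shows that regularization alone does not make either problem tractable (proven in Appendix~\ref{app:hard}):

\begin{theorem}\label{thm:hard}
Fix any rational $\lambda>0$. The following problems are NP-hard, even for $\Phi(x)=x$, $\|x_i\|\le1$ and $c_i\in[\frac12,4]$:
\begin{enumerate}
\item[(a)] Eq.~\ref{eq:price} with $p=0$, with offset, and with the loss $(1-t)_+^q$, for any fixed rational $q\in[1,2)$;
\item[(b)] Eq.~\ref{eq:price} with $p=0$, without offset, and with the squared hinge loss;
\item[(c)] Eq.~\ref{eq:budget} with offset and with the squared hinge loss.
\end{enumerate}
\end{theorem}

\section{An Exact Algorithm for Smooth Classifiers with Offset}\label{sec:algorithm}
In this section, we treat the case that Theorem~\ref{thm:hard} leaves open: a smooth loss, an offset and a price. We rewrite the objective as a difference of two convex functions and show that the offset makes it stable under noise. Then, we show that every function with this property can be minimized globally.

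\xhdr{Convexity and noise stability}
Let $\ell$ be $L$-smooth, and fix the number $m\ge1$ of samples kept by the classifier. For $z\in\RR^N$, define
\[
F_m(z)=\min_{|S|=N-m}\Big[\sum_{i\notin S}\ell(y_iz_i)+\sum_{i\in S}c_i\Big],\qquad \varphi(z)=\frac L2\|z\|_2^2-F_m(z).
\]
The function $\varphi$ is a maximum of convex functions, so it is convex. Its value and a subgradient are found by sorting the numbers $\ell(y_iz_i)-c_i$. We may restrict $\theta$ to $\Theta=\mathrm{span}\{\Phi(x_i)\}_{i\in V}\times\RR$, and we give this space the Euclidean norm
\[
\|\theta\|_\Theta^2=\lambda m\|w\|^2+\frac L2\|z(\theta)\|_2^2 .
\]
With these definitions,
\begin{equation}\label{eq:dc}
P_m(\theta):=\min_{|S|=N-m}J(S,\theta)=\|\theta\|_\Theta^2-\varphi(z(\theta)).
\end{equation}
Each score differs from the average score by at most $2\kappa\|w\|$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rho}
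|z_i(\theta)|\le\frac{\|z(\theta)\|_2}{\sqrt N}+2\kappa\|w\|\le\rho\,\|\theta\|_\Theta,\qquad\text{where}\quad \rho^2=\frac{2}{LN}+\frac{4\kappa^2}{\lambda m}.
\end{equation}
The property we need is that noise of size $\sigma$ in the scores improves on the optimum by only $O(\sigma^2)$.

\begin{definition}\label{def:stable}
Let $\Theta$ be a finite-dimensional Euclidean space, let $z:\Theta\to\RR^M$ be linear with $\|z(\theta)\|_\infty\le\rho\|\theta\|_\Theta$, and let $\varphi:\RR^M\to\RR$ be convex. Suppose that $P(\theta)=\|\theta\|_\Theta^2-\varphi(z(\theta))$ has a finite infimum $P^*$. For $\chi\ge1$, we say that $P$ is \emph{$\chi$-stable} if
\begin{equation}\label{eq:stable}
\|\theta\|_\Theta^2-\EE\,\varphi\big(z(\theta)+\rho\sigma\xi\big)\ \ge\ P^*-\chi\sigma^2
\end{equation}
for all $\theta\in\Theta$, all $\sigma\ge0$ and all centered Gaussian vectors $\xi\in\RR^M$ whose coordinates have unit variance and arbitrary correlations.
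\end{definition}

The following proposition is where the offset enters (proven in Appendix~\ref{app:stable}):

\begin{proposition}\label{prop:stable}
If a set of size $N-m$ is optimal in Eq.~\ref{eq:price} for some price, then $P_m$ is $\chi$-stable with $\chi=1+2L\kappa^2N/(\lambda m)$.
\end{proposition}

Our key technical result is that stability suffices for global minimization, with an exponent that does not depend on the dimension (proven in Appendix~\ref{app:search}):

\begin{theorem}\label{thm:search}
Let $0<r<R$ and $\chi\ge1$. On every input, Algorithm~\ref{alg:search} uses $(2MR/r)^{O(\chi)}$ vector operations and evaluations of $\varphi$ and its subgradients. Suppose that $P$ is $\chi$-stable and has a minimizer of norm at most $R$. Then every such minimizer is within distance $r$ of a point of the output $\Bcal$, and every point of $\Bcal$ has value at most $P^*+r^2$.
\end{theorem}

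An inverse polynomial radius $r$ turns out to be enough to identify the outsourced set. This gives our main result (proven in Appendix~\ref{app:main}):\footnote{We count arithmetic operations and evaluations of the kernel, $\ell$ and $\ell'$. For the squared hinge loss and rational inputs, the bound also holds on a Turing machine, up to a factor polynomial in the input length. To see this, replace $\rho$ by a rational number in $[\rho,2\rho]$ and $\chi$ by $4\chi$. Each iterate then comes from the previous one through a rational affine map of polynomial size, and $f(S)$ is a convex quadratic program.}

\begin{theorem}\label{thm:main}
Let $\ell$ be $L$-smooth, let the classifier have an offset, and let $a\in(0,1]$. There is a deterministic algorithm that runs in time
\[
(CN)^{O\left(1+\frac{L\kappa^2}{\lambda a}\right)}
\]
and outputs a list $\Lcal$ containing every set of automation level at least $a$ that is optimal in Eq.~\ref{eq:price} for some price $p\ge0$. Here $C$ depends only on $\ell$, $L$, $\lambda$, $\kappa$ and $c_{\min}$, and the constant in $O(\cdot)$ is absolute.

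Moreover, every optimal set has automation level at least $c_{\min}/(2c_{\max})$. With this value of $a$, evaluating $f$ on $\Lcal$ solves Eq.~\ref{eq:price} exactly for all prices.
\end{theorem}

Since the list serves all prices, it determines the whole optimal trade-off between error and expected human workload. In particular, the hardness in Theorem~\ref{thm:hard}(c) disappears if one may toss a coin to choose between two systems (proven in Appendix~\ref{app:main}):

\begin{corollary}\label{cor:budget}
Let $a=c_{\min}/(2c_{\max})$. For every $n\ge0$, one can compute from the values of $f$ on $\Lcal$ a random set $S$, taking at most two values, that minimizes $\EE f(S)$ among all random subsets of $V$ with $\EE|S|\le n$. Its expected error is at most the optimal value of Eq.~\ref{eq:budget}.
\end{corollary}

Finally, the dependence of the exponent on $\lambda$ cannot be improved (proven in Appendix~\ref{app:eth}):

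\begin{theorem}\label{thm:eth}
Assume the Exponential Time Hypothesis (ETH). There is a constant $\delta_0>0$ such that, for every sufficiently small fixed rational $\lambda>0$, no algorithm solves Eq.~\ref{eq:price} in time $O(N^{\delta_0/\lambda})$. This holds even for the squared hinge loss with offset, $p=0$, $\Phi(x)=x$, $\|x_i\|\le1$ and $c_i\in[\frac12,4]$.
\end{theorem}

\xhdr{Sketch of the main argument}
The priced objective is a sum of one term per sample. Its expectation under noise therefore depends only on the marginals of $\xi$, and we may replace all coordinates of $\xi$ by a single Gaussian variable. The noise is then a shift of the offset, and Proposition~\ref{prop:stable} follows.

The proof of Theorem~\ref{thm:search} applies stability to two other choices of correlations. First, we align the noise with the signs of an error in the subgradient. This shows that one local step, taken from scores that are all accurate to within $\rho\tau$, lands within $O(\sqrt\chi\,\tau)$ of the minimizer. The perceptron bound then lets us halve the distance to the minimizer after guessing $O(\chi)$ samples. Repeating this over $O(\log N)$ scales would take quasi-polynomial time. Second, we let the noise come from a Gaussian perturbation of $\theta$. If there were many well separated near-optimal points in a small ball, Sudakov's inequality would imply that one of them profits from the noise by more than Eq.~\ref{eq:stable} allows. So there are only $2^{O(\chi)}$ such points per ball and per scale, and only polynomially many guesses need to be kept.

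\xhdr{Multiscale search algorithm}
Define $v_i\in\Theta$ by $z_i(\theta)=\rho\ip{v_i}{\theta}_\Theta$, so that $\|v_i\|_\Theta\le1$. For $\theta\in\Theta$, pick any $u\in\partial\varphi(z(\theta))$ and let
\[
\theta^+=\frac\rho2\sum_{i=1}^Mu_iv_i .
\]
This is one step of the concave-convex procedure~\cite{yuille}. For Eq.~\ref{eq:dc}, it amounts to sorting the samples and solving one ridge regression, which needs only the kernel matrix. A set is \emph{$s$-separated} if its points are at mutual distance at least $s$. Algorithm~\ref{alg:search} maintains a set of candidates. In each round it perturbs them, takes one step, and discards those that are poor or redundant. The absolute constant $C_0$ comes from Lemma~\ref{lem:packing}.

\begin{algorithm}[t]
\caption{Multiscale search}\label{alg:search}
\begin{algorithmic}[1]
\Require Function $P$ as in Definition~\ref{def:stable}, parameters $\chi$, $R$ and $r$.
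\State $\beta\gets\lceil82\sqrt\chi\,\rceil$,\quad $\delta\gets R$,\quad $\Bcal\gets\{0\}$
\While{$\delta>r$}
\State $\Ncal\gets$ all sums of at most $\beta^2$ vectors, with repetition, from $\{\pm(\delta/\beta)v_i\}_{i\le M}$
\State $\Ccal\gets$ the points of $\{(\theta+d)^+:\theta\in\Bcal,\ d\in\Ncal\}$ of norm at most $2R$
\State remove from $\Ccal$ every $\theta$ with $P(\theta)>\min_{\Ccal}P+\delta^2/512$
\State $\Bcal\gets$ a maximal $(\delta/4)$-separated subset of $\Ccal$, chosen greedily
\If{$|\Bcal|>(32R/\delta)^{C_0\chi}$} \Return $\varnothing$ \EndIf
\State $\delta\gets\delta/2$
\EndWhile
\State \Return $\Bcal$
\end{algorithmic}
\end{algorithm}

\section{Application to Nonconvex Losses}
In this section, we show that the clipped form of the loss is not essential. Call $\psi:\RR^k\to\RR$ \emph{$L$-semiconcave} if $\frac L2\|z\|_2^2-\psi(z)$ is convex. Any finite minimum of functions with $L$-Lipschitz gradients has this property, whether or not they are convex. Consider a model with $k$ outputs, $\theta=(w_j,b_j)_{j\le k}$, scores $z_i(\theta)=(\ip{w_j}{\Phi(x_i)}+b_j)_{j\le k}$, and the usual ridge penalty:
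\begin{equation}\label{eq:general}
P(\theta)=\lambda N\sum_{j=1}^k\|w_j\|^2+\sum_{i\in V}\psi_i(z_i(\theta)).
\end{equation}
For fixed $k$, $L$, $\kappa$ and $\lambda$, this objective admits a fully polynomial additive approximation scheme (proven in Appendix~\ref{app:general}):

\begin{theorem}\label{thm:general}
Let each $\psi_i$ be $L$-semiconcave, and suppose that we can evaluate $\frac L2\|z\|_2^2-\psi_i(z)$ and a subgradient of it. Suppose that Eq.~\ref{eq:general} has a minimizer with $\sum_j(\|w_j\|^2+b_j^2)\le B^2$, for a given $B\ge1$. For every $\eps\in(0,1)$, a deterministic algorithm finds $\theta$ with $P(\theta)\le P^*+\eps$ in time
\[
(CkNB/\eps)^{O(k^2(1+L\kappa^2/\lambda))},
\]
where $C$ depends only on $L$, $\lambda$ and $\kappa$.
\end{theorem}

The theorem covers $k$-ary classification under human assistance, where $\psi_i$ is the minimum of a smooth multiclass loss and $c_i+p$. It also covers truncated least squares, $\psi_i(z)=\min\{(z-y_i)^2,c_i\}$, and mixed linear regression, $\psi_i(z)=\min_j(z_j-y_i)^2$, on arbitrary data. The losses may have unbounded negative curvature and any number of local minima. With this penalty, the exponent depends neither on the automation level nor on the human errors.

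\section{Application to Clustering}
In $k$-means, one also divides the samples among agents whose parameters depend on the division. For $x_1,\dots,x_N\in\RR^d$, let
\[
\OPT_k=\min_{\mu_1,\dots,\mu_k}\sum_{i=1}^N\min_j\|x_i-\mu_j\|^2 .
\]
Computing $\OPT_k$ is NP-hard already for $k=2$~\cite{aloise}. A well known thesis holds that clustering is difficult only when it does not matter~\cite{bendavid}. Exact algorithms in this spirit assume perturbation stability or a margin around the cluster boundaries~\cite{ackerman,dutta,deshpande}. Under the assumption that $\OPT_{k-1}$ is noticeably larger than $\OPT_k$, the known results are approximation schemes~\cite{ostrovsky,awasthi}. Here, a common translation of all centers plays the role of the offset, and we obtain an exact algorithm for bounded data (proven in Appendix~\ref{app:kmeans}):

\begin{theorem}\label{thm:kmeans}
Let $\|x_i\|\le1$ for all $i$, and let $\eps\in(0,1]$.
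\begin{enumerate}
\item[(a)] If $k\ge2$ and $\OPT_{k-1}-\OPT_k\ge\eps N$, an optimal $k$-means clustering can be found deterministically with $d\cdot N^{O(k^3/\eps)}$ real operations.
\item[(b)] On every input, the penalized problem $\min_{k\ge1}(\OPT_k+\eps Nk)$ can be solved exactly with $d\cdot N^{O(1/\eps^4)}$ real operations.
\end{enumerate}
\end{theorem}

The condition in (a) allows the clusters to touch. For example, for $k=2$ it holds whenever splitting the data lowers the average cost by a constant, even if the data are unimodal. The objective in (b) is that of DP-means~\cite{kulis}, with a penalty proportional to $N$.

\section{Conclusions}
We have shown that classification under human assistance can be solved exactly, in deterministic polynomial time and in the worst case, for regularized smooth classifiers with offset and a price per human prediction. Smoothness, the offset and the price are each needed, and the exponent $\Theta(1/\lambda)$ is optimal under ETH.

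Several questions remain. The constant in our exponent is large, so Algorithm~\ref{alg:search} settles the complexity of the problem but is not a practical method. It would be useful to know whether a randomized or branch-and-bound search can exploit the same structure at realistic sizes. We have not determined the best dependence on the automation level in Theorem~\ref{thm:main}, or on $k$ in Theorems~\ref{thm:general} and~\ref{thm:kmeans}. Finally, our guarantees concern the training objective, and extending them to the policy that routes unseen samples is open.

\appendix
\bigskip
\noindent Throughout the appendices, $Z$ denotes a standard normal variable. The auxiliary lemmas are proven in Appendix~\ref{app:lemmas}.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We reduce from Max-Cut in simple graphs, which is NP-hard~\cite{gjs}. Let the graph have vertex set $U$, with $|U|=\nu$, and orient its edges arbitrarily. For $i\in U$, let $x_i$ have one coordinate per edge, equal to $1/\nu$ if $i$ is its head, $-1/\nu$ if $i$ is its tail, and $0$ otherwise. Then $\|x_i\|\le1$, and $X_T=\sum_{i\in T}x_i$ satisfies
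\[
\|X_T\|^2=\mathrm{cut}(T)/\nu^2\le1\qquad\text{for all }T\subseteq U .
\]

\emph{Part (a).} Give each $i\in U$ the label $-1$ and a rational human error in $[2^q-K^{-2},2^q]$. Add $K>4\nu$ \emph{anchors}, which are samples at the origin with label $+1$ and human error $4$. An optimal solution has value at most $J(\varnothing,(0,1))=2^q\nu<4K$. All anchors have the same machine error, so this error is below $4$, and no anchor is outsourced.

Hence $S=U\setminus T$ for some $T\subseteq U$. Let $g=q2^{q-1}\in[1,4)$. By convexity, $(2+s)_+^q\ge2^q+gs$ for all $s$. So the total machine error is at least
\[
2^q|T|+\big[\lambda K\|w\|^2+g\ip{w}{X_T}\big]+\big[K(1-b)_+^q-g|T|(1-b)\big].
\]
The first bracket has minimum $-g^2\|X_T\|^2/(4\lambda K)$, attained at $w=-gX_T/(2\lambda K)$. The second is nonnegative if $q=1$. If $q>1$, it is negative only when $0<1-b<(4\nu/K)^{1/(q-1)}$. Thus it is at least $-E$, where $E=0$ for $q=1$ and $E=4\nu(4\nu/K)^{1/(q-1)}$ for $q>1$.

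Conversely, take $b=1$ and the above $w$, with $K\ge2/\lambda$. Since $(2+s)^q\le2^q+gs+s^2$ for $|s|\le1$, the machine error exceeds the displayed expression by at most $(\lambda+1)\nu\|w\|^2$. Adding the human error, we get
\[
f(U\setminus T)=2^q\nu-\frac{g^2\,\mathrm{cut}(T)}{4\lambda K\nu^2}+O_\lambda\Big(\frac{\nu}{K^2}+E\Big).
\]
For $1<q<2$ we have $1/(q-1)>1$. So, if $K$ is a large enough fixed power of $\nu$, the last term is $o(1/(K\nu^2))$. For large $\nu$, an optimal $T$ is therefore a maximum cut.

\emph{Part (b).} Apply Lemma~\ref{lem:embed} without offset, with $h=0$ and $K>\max\{\nu,C_\lambda\nu^5\}$. An optimal solution maximizes $\mathrm{cut}(T)/\nu^2$ up to an error below $1/\nu^2$, so it gives a maximum cut.

\emph{Part (c).} First double the number of vertices by adding isolated ones, so that some maximum cut has $|T|=\nu/2$. Apply Lemma~\ref{lem:embed} with offset, with $n=\nu/2$, with $h_i=-H$ for $H=\lambda\nu^2+2$, and with $K>\max\{\nu,H/\lambda,C_\lambda\nu^5\}$. The feasible sets have $|T|\ge\nu/2$. If $|T|>\nu/2$, then $\Gamma(T)\le-H\nu/2-1$. If $|T|=\nu/2$, then $\Gamma(T)=\mathrm{cut}(T)/\nu^2+\lambda\nu^2/4-H\nu/2$. So an optimal solution again gives a maximum cut. \qed

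\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}
Let $p$ be a price at which a set of size $N-m$ is optimal. The optimal value of Eq.~\ref{eq:price} is then $P_m^*+p(N-m)$. Fix $\theta=(w,b)$, and write $z=z(\theta)$ and $t=\rho\sigma$. If we drop the constraint on $|S|$, we obtain
\[
\lambda m\|w\|^2+F_m(z+t\xi)+p(N-m)\ \ge\ \sum_{i\in V}\min\big\{\lambda\|w\|^2+\ell(y_i(z_i+t\xi_i)),\ c_i+p\big\}.
\]
Each term on the right involves only one coordinate of $\xi$. So the expectation of the right side does not change if we replace every $\xi_i$ by the same variable $Z$. After this replacement, the right side equals
\[
\min_S\big[J(S,(w,b+tZ))+p|S|\big],
\]
which is at least $P_m^*+p(N-m)$ for every value of $Z$. Hence $\lambda m\|w\|^2+\EE F_m(z+t\xi)\ge P_m^*$. Since $\EE\|z+t\xi\|_2^2=\|z\|_2^2+Nt^2$, it follows that
\[
\|\theta\|_\Theta^2-\EE\varphi(z+t\xi)=\lambda m\|w\|^2+\EE F_m(z+t\xi)-\frac{LNt^2}{2}\ \ge\ P_m^*-\frac{LN\rho^2}{2}\sigma^2 .
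\]
By Eq.~\ref{eq:rho}, $LN\rho^2/2=1+2L\kappa^2N/(\lambda m)$. \qed

\section{Proof of Theorem~\ref{thm:search}}\label{app:search}
There are at most $\lceil\log_2(R/r)\rceil$ rounds. Each starts with at most $(32R/r)^{C_0\chi}$ candidates and uses $|\Ncal|\le(2M+1)^{\beta^2}$ perturbations, where $\beta^2=O(\chi)$. This gives the running time on every input.

Now let $P$ be $\chi$-stable, and let $\theta^*$ be a minimizer of norm at most $R$. After rescaling $z$ and the argument of $\varphi$, we may assume that $\rho=1$. We drop the subscript $\Theta$. We show by induction that, whenever the loop condition is tested, some $\theta\in\Bcal$ satisfies $\|\theta-\theta^*\|\le\delta$. This holds at the start.

By Lemma~\ref{lem:net}, some $d\in\Ncal$ satisfies $\|z(\theta+d)-z(\theta^*)\|_\infty\le\delta/\beta$. By Lemma~\ref{lem:step}, the point $\hat\theta=(\theta+d)^+$ satisfies
\[
P(\hat\theta)-P^*+\|\hat\theta-\theta^*\|^2\le\frac{13\chi\delta^2}{\beta^2}\le\frac{\delta^2}{512}.
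\]
Thus $\|\hat\theta-\theta^*\|\le\delta/4$ and $\|\hat\theta\|\le2R$. Moreover, $\hat\theta$ is not removed, because $\min_\Ccal P\ge P^*$. By maximality, the new set $\Bcal$ has a point within $\delta/4$ of $\hat\theta$, and hence within $\delta/2$ of $\theta^*$.

It remains to check that the algorithm does not abort. Put $s=\delta/4$. The new set $\Bcal$ is $s$-separated, has diameter at most $4R$, and consists of points of value at most $P^*+\delta^2/256=P^*+s^2/16$. Let $\Bcal_0=\Bcal$, and let $\Bcal_{j+1}$ be a maximal $2^{j+1}s$-separated subset of $\Bcal_j$. The balls of radius $2^{j+1}s$ around the points of $\Bcal_{j+1}$ cover $\Bcal_j$. Lemma~\ref{lem:packing}, applied at scale $2^js$, gives $|\Bcal_j|\le2^{C_0\chi}|\Bcal_{j+1}|$. For the first $j$ with $2^js>4R$, we have $|\Bcal_j|=1$ and $2^j\le8R/s=32R/\delta$. Therefore $|\Bcal|\le(32R/\delta)^{C_0\chi}$.

At termination $\delta\le r$, which gives the claim on distances. The last round was run with $\delta\le2r$, which gives the claim on values. \qed

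\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:budget}}\label{app:main}
Let $V^+$ and $V^-$ be the two classes. The algorithm puts $V^+$ and $V^-$ in $\Lcal$. Then, for each integer $m\in[aN,N]$, it runs Algorithm~\ref{alg:search} on $P_m$, with $\chi=1+2L\kappa^2/(\lambda a)$ and with the values of $R$ and $r$ chosen below. For each returned $\theta$, it adds to $\Lcal$ the set of the $N-m$ samples with the largest values of $\ell_i(\theta)-c_i$. Below, $C$ denotes constants that depend only on $\ell$, $L$, $\lambda$, $\kappa$ and $c_{\min}$.

Let $S^*$ be optimal at price $p$, and let $m=N-|S^*|$.

\xhdr{Automation level} If the classifier keeps only one class, its error tends to $0$ when $w=0$ and $b\to\pm\infty$. So the sets $V^\pm$ have objective value $\sum_{i\in V^\pm}(c_i+p)$. Comparing $S^*$ with the better of the two gives $\sum_{i\in S^*}(c_i+p)\le\frac12\sum_{i\in V}(c_i+p)$. Hence $m(c_{\max}+p)\ge\frac N2(c_{\min}+p)$, and so $m\ge Nc_{\min}/(2c_{\max})$.

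If $V\setminus S^*$ contains only one label, the same comparison and $c_i+p>0$ show that $S^*\in\{V^+,V^-\}$. From now on, assume that $V\setminus S^*$ contains both labels and that $m\ge aN$.

\xhdr{A bounded minimizer} The assumptions on $\ell$ imply $\ell'(0)<0$ and $\ell(t)\ge\ell'(0)t$. Suppose that $J(S^*,\theta)\le J(S^*,0)$. Then $\lambda\|w\|^2\le\ell(0)$. Some $i\notin S^*$ has $y_ib=-|b|$, and for this sample
\[
|\ell'(0)|\,(|b|-\kappa\|w\|)\le\ell(y_iz_i(\theta))\le N\ell(0).
\]
So $J(S^*,\cdot)$ has a minimizer $\theta^*$ with $\|\theta^*\|_\Theta\le CN^{3/2}$, and $\theta^*$ also minimizes $P_m$. Choose $t_0$ with $\ell(t_0)\le c_{\min}/2$, and let $\theta_y=(0,yt_0)$ for $y=\pm1$. Take $R=CN^{3/2}$ large enough that $R$ exceeds $\|\theta^*\|_\Theta$, $\|\theta_{\pm1}\|_\Theta$, $\sqrt{c_{\min}}$ and $1$.

\xhdr{No sample is nearly tied} Fix $i\in V$, and let $g(\theta)=\ell_i(\theta)-c_i-p$. This function is convex, and $g(\theta_{y_i})\le-c_{\min}/2$. Let $d=\theta_{y_i}-\theta^*$ and $\eta=c_{\min}/(16R^2)<1$. The gradient of $J(S^*,\cdot)$ vanishes at $\theta^*$, so smoothness gives
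\[
J(S^*,\theta^*\pm\eta d)-J(S^*,\theta^*)\le\eta^2\|d\|_\Theta^2\le4\eta^2R^2=\eta c_{\min}/4 .
\]
By convexity,
\[
g(\theta^*+\eta d)\le(1-\eta)g(\theta^*)-\eta c_{\min}/2,\qquad g(\theta^*-\eta d)\ge(1+\eta)g(\theta^*)+\eta c_{\min}/2 .
\]
If $i\in S^*$, the pair $(S^*\setminus\{i\},\theta^*+\eta d)$ is no better than the optimum. Thus $\eta c_{\min}/4+g(\theta^*+\eta d)\ge0$, which yields $g(\theta^*)\ge\eta c_{\min}/4$. If $i\notin S^*$, the pair $(S^*\cup\{i\},\theta^*-\eta d)$ is no better than the optimum. Thus $\eta c_{\min}/4-g(\theta^*-\eta d)\ge0$, which yields $g(\theta^*)\le-\eta c_{\min}/8$. With $\Delta=c_{\min}^2/(128R^2)$, we have shown that
\begin{equation}\label{eq:gap}
\ell_i(\theta^*)-c_i\ge p+\Delta\quad\text{for } i\in S^*,\qquad \ell_i(\theta^*)-c_i\le p-\Delta\quad\text{for } i\notin S^* .
\end{equation}

\xhdr{Recovering the set} We have $\lambda\|w\|^2\le\|\theta\|_\Theta^2$, $\rho\le C$ and $|\ell'(t)|\le|\ell'(0)|+L|t|$. So every $\ell_i$ is $\Lambda$-Lipschitz on the ball of radius $2R$, with $\Lambda=CR$. Let $r=\min\{1,\Delta/(2\Lambda)\}$. Neither $R$ nor $r$ depends on $p$, and $R/r\le(CN)^{O(1)}$. By Proposition~\ref{prop:stable} and Theorem~\ref{thm:search}, the run for $m$ returns a point $\theta$ within distance $r$ of $\theta^*$. By Eq.~\ref{eq:gap}, $\ell_i(\theta)-c_i>p$ holds exactly when $i\in S^*$. Therefore $S^*\in\Lcal$.

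The running time follows from Theorem~\ref{thm:search}. Its bound also covers the values of $m$ for which $P_m$ is not stable. \qed

\xhdr{Proof of Corollary~\ref{cor:budget}} For any family $\mathcal F$ of subsets of $V$ that contains $\varnothing$, linear programming duality gives
\[
\min\big\{\EE f(S): S\in\mathcal F\text{ random},\ \EE|S|\le n\big\}=\sup_{p\ge0}\Big[\min_{S\in\mathcal F}\big(f(S)+p|S|\big)-pn\Big].
\]
The list $\Lcal$ contains $\varnothing$, which is optimal for large $p$. By Theorem~\ref{thm:main}, the right side is the same for $\Lcal$ as for the family of all subsets. So it suffices to solve the linear program over $\Lcal$. Apart from nonnegativity it has two constraints, so a basic optimal solution uses at most two sets. \qed

\section{Proof of Theorem~\ref{thm:eth}}\label{app:eth}
Under ETH, there is $\delta_1>0$ such that $3$-colorability of graphs with $n_0$ vertices cannot be decided in time $O(2^{\delta_1n_0})$~\cite{ipz}. As in lower bounds for norm maximization~\cite{knauer}, we encode a problem on $k$ variables in $O(k)$ dimensions. The additional difficulty is the term $\lambda|T|^2$ that the offset contributes in Lemma~\ref{lem:embed}.

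Let $k=\lfloor1/(8\lambda)\rfloor\ge2$. Split the vertices into $k$ groups of size $\lceil n_0/k\rceil$, adding isolated vertices if needed. Number the colorings of each group by $1,\dots,D$, where $D=3^{\lceil n_0/k\rceil}$. For $j\ne l$, let $E_{jl}$ be the set of pairs that properly color the union of groups $j$ and $l$. The graph is $3$-colorable if and only if some $\zeta\in\{1,\dots,D\}^k$ has $(\zeta_j,\zeta_l)\in E_{jl}$ for all $j\ne l$.

\xhdr{Construction} Let $B=4D$. Let $A$ be the matrix whose rows $a_r$ are the $Q=4k(k-1)$ vectors $\pm e_j\pm Be_l\in\RR^k$, over all ordered pairs $j\ne l$ and all signs. Then $\sum_ra_r=0$ and $A^\top A=\gamma I$, where $\gamma=4(k-1)(1+B^2)$. So $\Pi=AA^\top/\gamma$ is the orthogonal projection onto the range of $A$, and $\Pi\mathbf 1=0$. Put $\omega=\gamma/(4B^2)\ge k-1$ and $\eta=1/(8B^2)$.

For a row $a_r=e_j+Be_l$ and an integer $t$, let $\pi_r(t)=0$ if $t=s+Bs'$ for some $(s,s')\in E_{jl}$, and let $\pi_r(t)=1$ otherwise. For the remaining rows, let $\pi_r=0$. Define
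\[
H_r(t)=\omega t^2+2\lambda QB^2t+\eta\,\pi_r(t).
\]
For each row $r$, create a block of $2B^2$ samples with feature vector $a_r/(2B)$, which has norm at most $1$. Give the $i$-th of them the weight $h=H_r(i-1-B^2)-H_r(i-B^2)$. These weights decrease with $i$, since the second differences of $H_r$ are at least $2\omega-2\eta>0$.

We apply Lemma~\ref{lem:embed}, with offset, to these $\nu=2B^2Q$ samples. We choose $K=O_\lambda(D^8)$ so that its hypotheses hold and $C_\lambda\nu^3/K\le\eta/2$. The instance has $N=O_\lambda(D^8)$ samples.

\xhdr{Analysis} Suppose that $T$ contains $B^2+t_r$ samples of block $r$, where $t\in\mathbb Z^Q$ and $|t_r|\le B^2$. Then $\|X_T\|^2=\omega\,t^\top\Pi t$ and $|T|=QB^2+\mathbf 1^\top t$. For given $t$, it is best to take the first samples of each block, and their weights sum to $H_r(-B^2)-H_r(t_r)$. So the largest value of $\Gamma(T)$ for given $t$ is a constant minus
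\[
\Psi(t)=\omega\|t_\perp\|^2-\lambda(\mathbf 1^\top t_\perp)^2+\eta\sum_r\pi_r(t_r),\qquad t_\perp=(I-\Pi)t .
\]
By the choice of $k$, we have $\lambda Q\le(k-1)/2\le\omega/2$. So the first two terms sum to at least $\frac\omega2\|t_\perp\|^2$. Moreover, $\gamma\|t_\perp\|^2=\gamma\|t\|^2-\|A^\top t\|^2$ is an integer, and $\omega/(2\gamma)=\eta$. Hence $\Psi(t)=0$ if $t_\perp=0$ and all $\pi_r(t_r)$ vanish, and $\Psi(t)\ge\eta$ otherwise.

If $\zeta$ encodes a proper coloring, then $t=A\zeta$ satisfies $|t_r|\le(B+1)D\le B^2$ and $\Psi(t)=0$.

Conversely, let $\Psi(t)=0$, so that $t=A\zeta$ for some $\zeta\in\RR^k$. All the numbers $\zeta_j\pm B\zeta_l$ are integers, so every $2\zeta_j$ is an integer. Since $B$ is even, every $\zeta_j$ is then an integer. Both $\zeta_j+B\zeta_l$ and $\zeta_l+B\zeta_j$ lie in $[0,(B+1)D]$. Solving for $\zeta_j$ gives $|\zeta_j|\le BD/(B-1)<2D$. Now write $\zeta_j+B\zeta_l=s+Bs'$ with $(s,s')\in E_{jl}$. The integer $\zeta_j-s$ is divisible by $B$ and has absolute value below $3D<B$. So $(\zeta_j,\zeta_l)=(s,s')$, and the graph is $3$-colorable.

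By Lemma~\ref{lem:embed}, an optimal solution of Eq.~\ref{eq:price} gives $t$ with $\Psi(t)\le\min\Psi+\eta/2$, which decides $3$-colorability. Since $1/\lambda\le16k$, an algorithm with running time $O(N^{\delta_0/\lambda})$ would decide it in time $O_\lambda(3^{128\delta_0n_0}+3^{O(n_0/k)})$. The second term accounts for the construction. This contradicts ETH when $\delta_0$ and $\lambda$ are small enough. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Restrict each $w_j$ to the span of the features. Let
\[
\|\theta\|_\Theta^2=\lambda N\sum_j\|w_j\|^2+\frac L2\sum_i\|z_i(\theta)\|_2^2,\qquad \varphi_i(z_i)=\frac L2\|z_i\|_2^2-\psi_i(z_i),\qquad\varphi(z)=\sum_i\varphi_i(z_i).
\]
Then $P(\theta)=\|\theta\|_\Theta^2-\varphi(z(\theta))$, with $M=kN$, and Eq.~\ref{eq:rho} holds for each output with $m=N$. Fix $\theta$, and write $z=z(\theta)$ and $t=\rho\sigma$. By convexity, and because each $\xi_{ij}$ is distributed as $Z$,
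\[
\EE\varphi(z+t\xi)\le\frac1k\sum_{j=1}^k\sum_i\EE\varphi_i(z_i+kt\xi_{ij}e_j)=\frac1k\sum_{j=1}^k\EE\varphi\big(z(\theta^{(j)})\big),
\]
where $\theta^{(j)}$ is $\theta$ with $b_j$ replaced by $b_j+ktZ$. We have $\varphi(z(\theta^{(j)}))\le\|\theta^{(j)}\|_\Theta^2-P^*$ and $\EE\|\theta^{(j)}\|_\Theta^2=\|\theta\|_\Theta^2+LNk^2t^2/2$. Hence $P$ is $\chi$-stable with $\chi=k^2(1+2L\kappa^2/\lambda)$. Apply Theorem~\ref{thm:search} with $R=CB\sqrt N$ and $r=\sqrt\eps$. \qed

\section{Proof of Theorem~\ref{thm:kmeans}}\label{app:kmeans}
\emph{Part (a).} The hypothesis implies $k\le N$. If $\eps<1/N$, we try all $k^N\le N^{1/\eps}$ clusterings. Otherwise, fix an optimal clustering. Its cluster sizes $n_1,\dots,n_k$ are positive, and we try all of the at most $N^k$ possibilities for them.

For $\theta=(\mu_1,\dots,\mu_k)$, let $\|\theta\|_\Theta^2=\sum_jn_j\|\mu_j\|^2$ and $z_{ij}(\theta)=\sqrt{n_j}\ip{\mu_j}{x_i}$, so that we can take $\rho=1$. Let
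\[
\varphi(z)=\max_A\sum_i\frac{2z_{iA(i)}}{\sqrt{n_{A(i)}}}-\sum_i\|x_i\|^2,
\]
where $A$ ranges over the assignments with these cluster sizes. The value and a subgradient of $\varphi$ are found by solving an assignment problem. We have $P(\theta)=\min_A\sum_i\|x_i-\mu_{A(i)}\|^2$ and, for the correct sizes, $P^*=\OPT_k$. We claim that $P$ is then $(16k^3/\eps)$-stable. Fix $\theta$, and let
\[
Y=\|\theta\|_\Theta^2-\varphi(z(\theta)+\sigma\xi)=\min_A\sum_i\Big[\|x_i-\mu_{A(i)}\|^2-\frac{2\sigma\xi_{iA(i)}}{\sqrt{n_{A(i)}}}\Big].
\]

--- \emph{Case 1: $P(\theta)\ge P^*+\eps N/4$.} By the Cauchy--Schwarz inequality, $Y\ge P(\theta)-2\sigma\sum_j(\sum_i\xi_{ij}^2)^{1/2}$. Therefore
\[
\EE Y\ge P^*+\eps N/4-2\sigma k\sqrt N\ge P^*-4k^2\sigma^2/\eps .
\]

--- \emph{Case 2: $P(\theta)<P^*+\eps N/4$.} Let $A$ attain $P(\theta)$, and let $\bar x_j$ be the centroids of its clusters. Moving $\mu_j$ to $\bar x_j$ lowers the cost by $n_j\|\mu_j-\bar x_j\|^2$, so this quantity is at most $\eps N/4$. Assigning all of cluster $j$ to another center $\mu_l$ raises the cost by at most $2n_j\|\mu_j-\mu_l\|^2+n_j\|\mu_j-\bar x_j\|^2$, and the result is at least $\OPT_{k-1}\ge P^*+\eps N$. Hence
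\begin{equation}\label{eq:sep}
n_j\|\mu_j-\mu_l\|^2\ge\eps N/4\qquad\text{for all } j\ne l .
\end{equation}
Let $j(i)$ index a center nearest to $x_i$. Let $W=\sum_i\|x_i-\mu_{j(i)}\|^2$ and $g_{il}=\|x_i-\mu_l\|^2-\|x_i-\mu_{j(i)}\|^2\ge0$. Dropping the constraint on the sizes gives
\[
Y\ge W-\sum_i\sum_l(\zeta_{il}-g_{il})_+,\qquad \zeta_{il}=2\sigma\Big(\frac{\xi_{il}}{\sqrt{n_l}}-\frac{\xi_{ij(i)}}{\sqrt{n_{j(i)}}}\Big).
\]
By Eq.~\ref{eq:sep}, $\zeta_{il}$ is a centered Gaussian variable with standard deviation at most $8\sigma\|\mu_{j(i)}-\mu_l\|/\sqrt{\eps N}$.

Now translate all centers by $\tau G$, where $G$ is a standard Gaussian vector in their span and $\tau=4k\sigma/\sqrt{\eps N}$. Put $\zeta'_{il}=2\tau\ip{\mu_{j(i)}-\mu_l}{G}$. The translated centers have cost at least $\OPT_k$. Expanding the squares and using $\EE\|G\|^2\le k$, we get
\[
\OPT_k\le W+Nk\tau^2-\sum_i\EE\max_l(\zeta'_{il}-g_{il})_+ .
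\]
Here the positive part may be inserted because the term $l=j(i)$ is zero. The standard deviation of $\zeta'_{il}$ is at least $k$ times that of $\zeta_{il}$. Since $g_{il}\ge0$, it follows that
\[
\EE(\zeta_{il}-g_{il})_+\le\tfrac1k\,\EE(k\zeta_{il}-g_{il})_+\le\tfrac1k\,\EE(\zeta'_{il}-g_{il})_+ .
\]
Summing over $l$ and $i$ gives $\EE Y\ge\OPT_k-Nk\tau^2=P^*-16k^3\sigma^2/\eps$. This proves the claim.

Let $\theta^*$ consist of the optimal centroids, so that $\|\theta^*\|_\Theta\le\sqrt N$. Let $x_i$ belong to cluster $j$, and let $d_j\le d_l$ be its distances to the centroids $j$ and $l\ne j$. Following Hartigan's exchange argument~\cite{telgarsky}, move $x_i$ to cluster $l$ and recenter that cluster. The cost changes by $\frac{n_l}{n_l+1}d_l^2-d_j^2$, which must be nonnegative. Together with Eq.~\ref{eq:sep}, this gives
\[
d_l^2-d_j^2\ge\frac{d_l^2}{N}\ge\frac{\|\mu^*_j-\mu^*_l\|^2}{4N}\ge\frac{\eps}{16N}.
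\]
Apply Theorem~\ref{thm:search} with $R=\sqrt N$ and $r=\eps/(200N)$. At a point within distance $r$ of $\theta^*$, each squared distance has changed by at most $5r$, so assigning samples to their nearest centers recovers the optimal clustering. We return the best clustering found.

\emph{Part (b).} An optimal $k$ satisfies $\eps N(k-1)\le\OPT_1\le N$. If $k\ge2$, it also satisfies $\OPT_{k-1}-\OPT_k\ge\eps N$. So it suffices to run part (a) for every $k$ with $2\le k\le1+1/\eps$, and to compare the results with the single cluster. \qed

\section{Lemmas and Facts}\label{app:lemmas}
In Lemmas~\ref{lem:net}, \ref{lem:step} and~\ref{lem:packing}, $P$ is $\chi$-stable, $\rho=1$, and norms without subscript are those of $\Theta$. For $\theta\in\Theta$, let $u_\theta\in\partial\varphi(z(\theta))$ be the subgradient that defines $\theta^+$, and let
\[
Q_\theta(\theta')=\|\theta'\|^2-\varphi(z(\theta))-\ip{u_\theta}{z(\theta')-z(\theta)} .
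\]
By convexity of $\varphi$, we have $Q_\theta\ge P$, with equality at $\theta$. Completing the square gives
\begin{equation}\label{eq:major}
Q_\theta(\theta')=Q_\theta(\theta^+)+\|\theta'-\theta^+\|^2\ \ge\ P(\theta^+)+\|\theta'-\theta^+\|^2 .
\end{equation}

\begin{lemma}\label{lem:net}
If $\|\theta-\theta^*\|\le\delta$, there is a sum $d$ of at most $\beta^2$ vectors from $\{\pm(\delta/\beta)v_i\}$ such that $\|z(\theta+d)-z(\theta^*)\|_\infty\le\delta/\beta$.
\end{lemma}
\begin{proof}
This is the perceptron argument~\cite{novikoff}. Let $\tau=\delta/\beta$ and start from $d=0$. While some $i$ has $|\ip{v_i}{\theta^*-\theta-d}|>\tau$, add $\pm\tau v_i$ to $d$, with the sign of this inner product. Each step lowers $\|\theta^*-\theta-d\|^2$ by more than $2\tau^2-\tau^2=\tau^2$. So there are at most $\beta^2$ steps.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\theta^*$ minimize $P$, and let $\|z(\theta)-z(\theta^*)\|_\infty\le\tau$. Then
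\[
P(\theta^+)-P^*+\|\theta^+-\theta^*\|^2\le13\chi\tau^2 .
\]
\end{lemma}
\begin{proof}
Write $z=z(\theta)$, $z^*=z(\theta^*)$ and $u=u_\theta$. Let
\[
D=Q_\theta(\theta^*)-P^*=\varphi(z^*)-\varphi(z)-\ip{u}{z^*-z}\ge0 .
\]
By Eq.~\ref{eq:major}, it suffices to show that $D\le13\chi\tau^2$. Pick $u^*\in\partial\varphi(z^*)$, and define the nonnegative function $h(e)=\varphi(z^*+e)-\varphi(z^*)-\ip{u^*}{e}$ on $\RR^M$. Then
\[
D=\ip{u-u^*}{z-z^*}-h(z-z^*)\le\tau\|u-u^*\|_1 .
\]
The subgradient inequality at $z$ gives $h(e)\ge\ip{u-u^*}{e}-D$ for all $e$.

Let $\xi_i=Z$ if $u_i\ge u_i^*$, and $\xi_i=-Z$ otherwise. Eq.~\ref{eq:stable}, applied at $\theta^*$ with $\sigma=\tau$, says that $\EE h(\tau\xi)\le\chi\tau^2$. On the other hand,
\[
\EE h(\tau\xi)\ge\EE\big(\tau\|u-u^*\|_1Z-D\big)_+\ge D\,\EE(Z-1)_+ .
\]
The lemma follows because $\EE(Z-1)_+=0.0833\ldots>1/13$.
\end{proof}

\begin{fact}[Sudakov's inequality; {\cite[Theorem~3.18]{lt}}]\label{fact:sudakov}
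There is an absolute constant $c_0>0$ such that, if $Y_1,\dots,Y_t$ are centered jointly Gaussian variables with $\EE(Y_i-Y_j)^2\ge s^2$ for all $i\ne j$, then $\EE\max_iY_i\ge c_0s\sqrt{\log_2t}$.
\end{fact}

\begin{lemma}\label{lem:packing}
Let $\mathcal A$ be an $s$-separated subset of a ball of radius $2s$, and suppose that $P\le P^*+s^2/16$ on $\mathcal A$. Then $|\mathcal A|\le2^{C_0\chi}$, where $C_0=49/c_0^2$.
\end{lemma}
\begin{proof}
Let $\theta_0$ be the center of the ball. For $\theta\in\mathcal A$, Eq.~\ref{eq:major} with $\theta'=\theta$ gives $\|\theta-\theta^+\|^2\le P(\theta)-P^*\le s^2/16$. So the points $\theta^+$ are $(s/2)$-separated and lie within $9s/4$ of $\theta_0$. Since $Q_\theta(\theta^+)\le Q_\theta(\theta)=P(\theta)$, we obtain
\[
Q_\theta(\theta_0)\le P(\theta)+(9s/4)^2\le P^*+6s^2 .
\]
Let $G\in\Theta$ and $G'\in\RR^M$ be independent standard Gaussian vectors. Set $\xi_i=\ip{v_i}{G}+(1-\|v_i\|^2)^{1/2}G'_i$, which has unit variance, and let $Y_\theta=\ip{u_\theta}{\xi}$. For every $\theta\in\mathcal A$, the subgradient inequality gives
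\[
\|\theta_0\|^2-\varphi(z(\theta_0)+\sigma\xi)\le Q_\theta(\theta_0)-\sigma Y_\theta\le P^*+6s^2-\sigma Y_\theta .
\]
Minimize the right side over $\theta\in\mathcal A$, take expectations, and apply Eq.~\ref{eq:stable} at $\theta_0$. With $\sigma=s/\sqrt\chi$, this gives
\[
\EE\max_{\theta\in\mathcal A}Y_\theta\le\frac{6s^2}{\sigma}+\chi\sigma=7s\sqrt\chi .
\]
For distinct $\theta,\theta'\in\mathcal A$, we have
\[
\EE(Y_\theta-Y_{\theta'})^2\ge\Big\|\sum_i(u_\theta-u_{\theta'})_i\,v_i\Big\|^2=4\|\theta^+-(\theta')^+\|^2\ge s^2 .
\]
Fact~\ref{fact:sudakov} now gives $c_0\sqrt{\log_2|\mathcal A|}\le7\sqrt\chi$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $|U|=\nu$, and let each $i\in U$ have a vector $x_i$ with $\|x_i\|\le1$ and a weight $h_i\in\RR$. Let $K>\nu$ be an integer with $K\ge\max_i|h_i|/\lambda$. Consider the following instance with the squared hinge loss and $\Phi(x)=x$. Each $i\in U$ has label $+1$ and human error $1+h_i/(2\lambda K)\in[\frac12,\frac32]$. In addition, there are $K$ anchors of each label at the origin, with human error $3$. For $T\subseteq U$, let $X_T=\sum_{i\in T}x_i$ and
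\[
\Gamma(T)=\|X_T\|^2+\alpha|T|^2+\sum_{i\in T}h_i,
\]
where $\alpha=\lambda$ for classifiers with offset and $\alpha=0$ for classifiers without offset.

Then every optimal solution of Eq.~\ref{eq:budget}, or of Eq.~\ref{eq:price} with $p=0$, has the form $S=U\setminus T$. Moreover, $T$ maximizes $\Gamma$ over the feasible choices up to an additive error $C_\lambda\nu^3/K$, where $C_\lambda$ depends only on $\lambda$.
\end{lemma}
\begin{proof}
For the losses $(1-t)_+^q$, the infimum that defines $f(S)$ is always attained: either the sublevel sets are bounded, or the machine error can be made zero. An optimal solution has value at most $J(\varnothing,0)=2K+\nu<3K$. Anchors with the same label have the same machine error, so this error is below $3$. Returning an outsourced anchor to the classifier would keep the solution feasible and strictly improve it. Hence $S=U\setminus T$ for some $T$.

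Now fix any $T\subseteq U$. The best classifier for $U\setminus T$ has total machine error below $3K$, so it has $|b|\le1$. For $|b|\le1$, the total machine error equals
\[
2K+|T|+\Big[2K(\lambda\|w\|^2+b^2)-2\ip{w}{X_T}-2b|T|\Big]+E(\theta),
\]
where
\[
E(\theta)=\lambda|T|\|w\|^2+\sum_{i\in T}\big[(1-z_i(\theta))_+^2-1+2z_i(\theta)\big].
\]
Each term of the last sum lies in $[0,z_i(\theta)^2]$, so $E\ge0$. The bracket is minimized at $w=X_T/(2\lambda K)$ and, if there is an offset, $b=|T|/(2K)$. Its minimum is $-(\|X_T\|^2+\alpha|T|^2)/(2\lambda K)$, and at this point $E=O_\lambda(\nu^3/K^2)$. Adding the human error gives
\[
f(U\setminus T)=2K+\nu+\frac{\sum_{i\in U}h_i-\Gamma(T)}{2\lambda K}+O_\lambda\Big(\frac{\nu^3}{K^2}\Big),
\]
which proves the lemma.
\end{proof}

\end{document}
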